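\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\tA}{\mathsf{A}}
\newcommand{\tB}{\mathsf{B}}
\newcommand{\tC}{\mathsf{C}}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}
\begin{frontmatter}
\title{On the Optimal Rates of Estimating the Affine Preferential Attachment Network Models from a Sample of the Edges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study estimation of the affine parameter in the preferential attachment model with bounded random initial degrees and power-law exponent $1+\theta$. The size $n$ is known, and each edge is observed with a known probability $p\to0$. We determine the effective sample size in the local minimax sense, provided the relevant quantity $np^{\min(j,\theta)}$ below diverges. It is $np^j$ if $\theta>j$, and $np^\theta$ up to logarithmic factors otherwise. Here $j=1$ if the vertices carry time stamps, and $j=2$ if they do not but the initial degree distribution is known; in these two cases we also find the logarithmic factors. If that distribution is unknown, with support $\{1,\dots,M\}$ for a known $M\ge3$, then $j=3$ for the unlabelled graph (excluding at most one parameter value for each distribution) and $j=M$ for the degrees alone.
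\end{abstract}
\end{frontmatter}

\section{Introduction and Notations}

Preferential attachment (PA), proposed in \cite{BA}, is the standard explanation of power laws in growing networks. In the version of \cite{DEHH} the vertex born at time $t$ brings a random number $m_t$ of edges, and each of these joins an older vertex of degree $k$ with probability proportional to $k+\delta$. If the $m_t$ are bounded with mean $\mu$, the degrees follow asymptotically a power law with exponent
\[
\tau=1+\theta,\qquad \theta=2+\delta/\mu .
\]

Gao and van der Vaart \cite{GV} showed that the maximum likelihood estimator of $\delta$ is efficient at rate $\sqrt n$, and they found that the history of the network matters little. For fixed initial degrees the final snapshot is sufficient. For a known initial degree distribution $r$, the degrees in the snapshot still give the rate $\sqrt n$. They explained this accuracy by the many vertices of low degree, which outweigh the hubs. Related results for directed models and for nonlinear attachment are in \cite{WWDR,GV2}.

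This theory assumes that every edge is seen. Yet the motivating examples, such as protein interactions and the Internet, are known only through samples. We ask what remains when each edge is observed independently with a small probability $p$.

The answer is that the history becomes very valuable, and so does knowledge of $r$. Say that the \emph{effective sample size} is $E$ if the locally optimal error in $\delta$ is of order $E^{-1/2}$. Put $L=\log(1/p)$. Theorem~\ref{thm-main} gives the following table, for known $n$ and $p$, when $p\to0$ and $np^{\min(j,\theta)}\to\infty$.
\begin{center}
\begin{tabular}{lcccc}
observation & $j$ & $\theta>j$ & $\theta=j$ & $\theta<j$\\\hline
(a) graph with time stamps & $1$ & $np$ & & \\
(b) unlabelled graph, $r$ known & $2$ & $np^2$ & $np^2L^3$ & $np^\theta L^2$\\
(c) unlabelled graph, $r$ unknown & $3$ & $np^3$ & \multicolumn{2}{c}{from $np^\theta$ to $np^\theta L^3$}\\
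(d) degrees only, $r$ unknown & $M$ & $np^M$ & \multicolumn{2}{c}{from $np^\theta$ to $np^\theta L^3$}
\end{tabular}
\end{center}
In (c) and (d) the support of $r$ is $\{1,\dots,M\}$ for a known $M\ge3$. Attainability of $np^3$ in (c) excludes at most one value of $\delta$ for each $r$. The lower bounds apply to all estimators, and the upper bounds come from explicit estimating equations.

For instance, if $\tau>4$, any diverging number of edges with time stamps suffices for consistency. Without time stamps one needs $\gg n^{1/2}$ edges, and if $r$ is unknown as well, $\gg n^{2/3}$. The Barab\'asi--Albert model, with $\theta=2$, lies exactly at the phase transition in (b).

That sampling distorts degree distributions is well documented \cite{SWM}. The papers \cite{ZKS,SLS} study recovery of the degree distribution and of its exponent, and \cite{NRSV,XZPZ} estimate tail indices in graphex models. Closest in spirit is the work of Klusowski and Wu \cite{KW} on counting motifs under vertex sampling. There the difficulty is governed by the size of the motif, and the lower bounds use disjoint unions of small graphs with matching subgraph counts. We borrow the idea of matching, but must carry it out inside the PA family, whose graphs are connected and have hubs. Lower bounds for unlabelled PA graphs through partial revelation of the history were obtained for change points in \cite{KNG,DGX}. We know of no earlier optimal rates for a sampled PA network.

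The lower bound is the hard part, because the likelihood of the sample is a sum over all unobserved edges and all labellings. We expose the network backwards in time and reveal only the steps that create a structure with at least $j$ edges. The unrevealed part acts on later steps only through a few counts, which can be replaced by deterministic numbers. What is left of it at the end is concealed by the sampling noise.

Section~\ref{sec-model} defines the model and derives identities for its limit. Section~\ref{sec-conc} proves concentration, Section~\ref{sec-est} constructs the estimators, and Section~\ref{sec-lower} proves the lower bound. Section~\ref{sec-main} contains the main theorem.

\section{The Sampled Network}\label{sec-model}

Let $\delta>-1$ and let $m_1,m_2,\dots$ be \textsc{iid} with law $r$ on $\{1,\dots,M\}$. Start with vertices $v_0,v_1$ joined by $m_1$ edges. At time $t\ge2$ add $v_t$ and attach its $m_t$ edges one after another, each to a vertex $v_s$, $s<t$, chosen with probability proportional to its current degree plus $\delta$. We call $t$ the \emph{source} and $s$ the \emph{target} of the edge. Stop at time $n$, and form $H$ by keeping all vertices and retaining each edge independently with probability $p=p_n\to0$. Let $N_k$ and $N_{\ge k}$ be the numbers of vertices of degree $k$ and of degree at least $k$ in $H$.

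In scheme (a) we observe $H$ with its labels. In (b) and (c) we observe its isomorphism class as an undirected multigraph, and in (d) only $(N_k)$. Each scheme has the index $j$ given in the table.

Fix $(\delta_0,r_0)$, with corresponding value $\theta_0$. A sequence of parameters $(\delta_n,r_n)\to(\delta_0,r_0)$ is \emph{local} if $r_n=r_0$ whenever $r$ is known, and $\theta_n-\theta_0=O(1/L)$ whenever $\theta_0\le j$. The effective sample size is \emph{at least} $E_n$ if some estimators satisfy $\hat\delta_n-\delta_n=O_P(E_n^{-1/2})$ along every local sequence. It is \emph{at most} $E_n$ if there is $c>0$ such that for all estimators there is a local sequence along which $\bbP(|\hat\delta_n-\delta_n|\ge cE_n^{-1/2})\ge1/2$ for large $n$.

Write $\gamma=1/\theta\in(0,1)$, $\omega=2\mu+\delta=\mu\theta$, $\mu_+=\bbE m_1(m_1+1)$, and
\[
\lambda(x)=px^{-\gamma},\quad \lambda_s=\lambda(s/n),\quad \kappa_s=\lambda_s-p,\quad \ell_s=\log(en/s).
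\]
Up to a constant, $\lambda_s$ is the expected degree of $v_s$ in $H$. Put $I_k=n\int_0^1(1\wedge\lambda(x))^k\,dx$. This is of order $np^k$, $np^kL$ or $np^\theta$ according as $\theta>k$, $\theta=k$ or $\theta<k$. In the same three cases let
\[
J_k=np^k,\qquad J_k=np^kL^3,\qquad J_k=np^\theta L^2 .
\]
Constants in $\lesssim$, $\asymp$ and $O_P$ do not depend on $n$ or $p$, and are locally uniform in the parameters, subject to the stated restrictions on $\theta$.

Let $m\sim r$ and, given $m$, let $G\sim\mathrm{Gamma}(m+\delta,1)$. Define
\[
D_x=\Bin(m,p)+\Poi\bigl(G(\lambda(x)-p)\bigr),\qquad \pi_k=\int_0^1\bbP(D_x=k)\,dx ,
\]
with conditionally independent summands. The law $\pi$ is the binomial thinning of the law obtained for $p=1$. Let $d\ge1$ have the latter law, and let $F_k$ and $f_k$ be the factorial moments of $d$ and $m$. For $k<\theta$ the $k$th factorial moment of $\pi$ is $p^kF_k<\infty$, and $\pi_k/p^k\to F_k/k!$.

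With $\bar z=1-p+pz$ and $\varphi_x(z)=[1+(1-z)(\lambda(x)-p)]^{-1}$, the generating function of $D_x$ is $V_x=\bbE\,\bar z^m\varphi_x^{m+\delta}$. For the two ends of an edge we need
\begin{gather*}
V_x^-=\bbE\, m\bar z^{m-1}\varphi_x^{m+\delta},\qquad V_x^+=\bbE\,(m+\delta)\bar z^m\varphi_x^{m+\delta+1},\\
e(z,w)=\sum_{a,b}e_{ab}z^aw^b=\frac p\omega\iint_{0<x<y<1}x^{-\gamma}y^{\gamma-1}V_y^-(z)V_x^+(w)\,dx\,dy .
\end{gather*}
The next lemma is a sampled form of the recurrences in \cite{DEHH,GV}, and of the rate equation for joint degrees in \cite{KR}.

\begin{lemma}\label{lem-ident}
Put $U_{-1}=0$, $U_k=\gamma[(1-p)(k+1)\pi_{k+1}+p(k+\delta)\pi_k]$ and $\rho_k=\bbP(\Bin(m,p)=k)$. Then
\begin{align}
\rho_k&=\pi_k-U_{k-1}+U_k,&&k\ge0,\label{eq-flux}\\
(1-k\gamma)F_k&=f_k+k\gamma(k-1+\delta)F_{k-1},&&1\le k<\theta,\label{eq-mom}
\end{align}
and
\begin{multline}\label{eq-edge}
\Bigl(\frac\delta\mu+2p(3+\delta)\Bigr)e_{11}-p(1+\delta)(e_{01}+e_{10})+2(1-p)(e_{21}+e_{12})\\
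=\frac{2\theta U_1(\pi_2-U_1+U_2)}{\mu p}.
\end{multline}
\end{lemma}

\begin{proof}
Let $\mathcal D_c=\bar z\,\partial_z+pc$. For $f=\bar z^k\varphi_x^\alpha$, differentiation gives
\[
\mathcal D_{\alpha-k}f=\alpha\lambda(x)\varphi_xf,\qquad -x\partial_xf=\gamma(z-1)\mathcal D_{\alpha-k}f .
\]
Apply this to $V_x$ and integrate by parts in $x$. For the generating functions this gives $\pi-\rho=(z-1)U$ with $U=\gamma\mathcal D_\delta\pi$, which is \eqref{eq-flux}. Differentiating $k$ times at $z=1$, for $p=1$, gives \eqref{eq-mom}.

Both $V^-$ and $V^+$ have $\alpha-k=1+\delta$. Let $\mathcal L$ be the sum of the operators $\gamma(z-1)\mathcal D_{1+\delta}$ in the variables $z$ and $w$. Substitute $x=yv$ in the integral for $e$ and integrate by parts in $y$, to obtain
\[
(1-\mathcal L)e=\frac p\omega V_1^-(z)\int_0^1v^{-\gamma}V_v^+(w)\,dv=\frac{\rho'(z)U(w)}{\mu p}.
\]
Here we used $pV_1^-=\rho'$ and $\mathcal D_\delta V_v=\lambda(v)V_v^+$. The coefficient of $zw$, multiplied by $\theta$, is \eqref{eq-edge}.
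\end{proof}

In particular $F_1=2\mu$ and, for $\theta>2$,
\begin{equation}\label{eq-F2}
F_2=\mu_+-2\mu+4\mu^2+2\mu\mu_+/\delta .
\end{equation}

\section{Concentration of the Observed Counts}\label{sec-conc}

We use the P\'olya urn representation of \cite{BBCS}; see \cite{GHHR} for random initial degrees. Put $b_s=2\sum_{t\le s}m_t-m_s+s\delta\ge(1+\delta)s$. Given $(m_t)$, take independent $G_s\sim\mathrm{Gamma}(m_s+\delta,1)$ and $G_s'\sim\mathrm{Gamma}(b_s,1)$, and put $\psi_0=1$ and $\psi_s=G_s/(G_s+G'_s)$. Let $\calF$ be generated by all these variables. The network can be realized so that, given $\calF$, the edges choose their targets independently, an edge with source $t$ choosing $s$ with probability
\[
P_{ts}=\psi_s\prod_{s<i<t}(1-\psi_i).
\]
Indeed, the choices of later edges between $v_s$ and $\{v_0,\dots,v_{s-1}\}$ form a P\'olya urn started from $(m_s+\delta,b_s)$, and these urns are independent.

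The \emph{marks} $(m_s,G_s)$ are \textsc{iid}. Put $g_s=G_s/(\omega s)$, so that $\bbE g_s=(1-\gamma)/s$, and
\[
\bar P_{ts}=g_s(s/t)^{1-\gamma},\quad P^\circ_{ts}=(1-e^{-g_s})e^{-\sum_{s<i<t}g_i},\quad \Lambda_s=p\sum_{s<t\le n}m_tP_{ts}.
\]

\begin{lemma}\label{lem-urn}
There are $\calF$-measurable $\zeta_s\ge0$, with $\|\zeta_s\wedge1\|_q\lesssim s^{-1/2}$ for every fixed $q$, such that on $\{\zeta_s\le1\}$, for $1\le s<t\le n$, the ratios
\[
P_{ts}/\bar P_{ts},\qquad P^\circ_{ts}/\bar P_{ts},\qquad (t/s)^{1-\gamma}\prod_{s<i<t}(1-\psi_i)
\]
are $e^{O(\zeta_s)}$, and $\Lambda_s\asymp G_s\kappa_s$ and $|\Lambda_s-G_s\kappa_s|\lesssim G_s\lambda_s\zeta_s$.
\end{lemma}

\begin{proof}
Let $\zeta_s$ be the sum of $1/s+g_s$ and of
\begin{gather*}
|\log(\psi_s/g_s)|,\qquad \sum_{i>s}|\log(1-\psi_i)+g_i|,\\
\sup_t\Bigl|\sum_{s<i<t}(g_i-\bbE g_i)\Bigr|,\qquad n^{-\gamma}\Bigl|\sum_{s<t\le n}(m_t-\mu)t^{\gamma-1}\Bigr| .
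\end{gather*}
The approximations follow from this definition and from $\sum_{s<t\le n}t^{\gamma-1}=\theta(n^\gamma-s^\gamma)(1+O(1/s))$.

The last two terms are $O(s^{-1/2})$ in $L^q$ by the inequalities of Doob and Burkholder. Since $\|G_i'-\omega i\|_q\lesssim\sqrt i$ for all $q$, we have $G'_i\ge\omega i/2$ for all $i\ge s$, except with probability $O(s^{-q})$. On that event the first term is $O((G_s+|G'_s-\omega s|)/s)$, and the summands of the second are $O((G_i^2+G_i|G_i'-\omega i|)/i^2)$. Minkowski's inequality completes the proof.
\end{proof}

Taking $q=4$ shows that $\Omega_{s_0}=\{\zeta_s\le1\text{ for all }s\ge s_0\}$ has probability $1-O(1/s_0)$. To prove $O_P$ bounds we may therefore work on $\Omega_{s_0}$ for a fixed $s_0$.

\begin{lemma}\label{lem-deg}
For fixed $k\ge1$ we have $N_{\ge k}=n\pi_{\ge k}+O_P(1+\sqrt{I_k})$.
\end{lemma}

\begin{proof}
The vertices $s<s_0$ contribute at most $s_0$. For the others, given $\calF$, the degree is $\Bin(m_s,p)$ plus an independent sum of Bernoulli variables, with total mean $\Lambda_s$ and individual means $O(pG_s/s)$. By \cite{BH} this sum is within total variation distance $O((1\wedge\Lambda_s)pG_s/s)$ of $\Poi(\Lambda_s)$.

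The function $h_s(\Lambda)=\bbP(\Bin(m_s,p)+\Poi(\Lambda)\ge k)$ satisfies $0\le h_s'(\Lambda)\lesssim(p+\Lambda)^{k-1}\wedge\Lambda^{-1}$. With $\hat\lambda_s=1\wedge\lambda_s$, Lemma~\ref{lem-urn} gives
\begin{equation}\label{eq-lip}
h_s(G_s\kappa_s)\lesssim(1+G_s)^k\hat\lambda_s^k,\qquad |h_s(\Lambda_s)-h_s(G_s\kappa_s)|\lesssim(1+G_s)^k\hat\lambda_s^k\zeta_s .
\end{equation}
Hence $\bbE[N_{\ge k}\mid\calF]-\sum_sh_s(G_s\kappa_s)$ is bounded in mean, on $\Omega_{s_0}$, by a multiple of
\[
1+\sum_s\hat\lambda_s^ks^{-1/2}+\sum_s\hat\lambda_s/s\lesssim1+\sqrt{I_k}.
\]
For the last bound, the terms with $s\le np^\theta$ give $O(\sqrt{np^\theta})$. For the others use Cauchy--Schwarz and $\sum_{s>np^\theta}\lambda_s/s\lesssim1$.

The variables $h_s(G_s\kappa_s)\in[0,1]$ are independent. By monotonicity in $x$, the sum of their means is within $1$ of $n\pi_{\ge k}\lesssim I_k$. Finally, deleting a retained edge lowers $N_{\ge k}$ by the number of its endpoints of degree $k$. So the Efron--Stein inequality \cite[Theorem~3.1]{BLM} gives $\Var(N_{\ge k}\mid\calF)\le2k\,\bbE[N_k\mid\calF]=O_P(1+I_k)$.
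\end{proof}

Let $E_{ab}$ count the edges of $H$ whose source has degree $a+1$ and whose target has degree $b+1$.

\begin{lemma}\label{lem-edge}
Let $\theta>3$ and $np^3\ge1$. Then $E_{ab}-ne_{ab}$ is $O_P(\sqrt{np})$, and it is $O_P(\sqrt{np^3})$ if $a,b\ge1$.
\end{lemma}

\begin{proof}
Discard the boundedly many counted edges with target $s<s_0$. Condition on $\calF$ and on a given edge from $t$ to $s$ being retained. The numbers of other edges at $v_t$ and $v_s$ can be coupled with independent variables $\Bin(m_t-1,p)+\Poi(\Lambda_t)$ and $\Bin(m_s,p)+\Poi(\Lambda_s)$, with error probability of order
\[
pP_{ts}+\sum_u(pP_{us}+pP_{ut})^2\lesssim pP_{ts}+p^2(G_s^2+G_t^2)/s .
\]
Here $P_{ut}=0$ for $u\le t$, and we used $\gamma<1/2$. Summed against $m_tpP_{ts}$, these errors have mean $O(p^2\log n+p^3n^\gamma)=O(\sqrt{np^3})$.

Next replace $P_{ts},\Lambda_t,\Lambda_s$ by $\bar P_{ts},G_t\kappa_t,G_s\kappa_s$. Put $w_{ts}=ps^{-\gamma}t^{\gamma-1}\lambda_t^{a\wedge1}$. By \eqref{eq-lip}, up to a polynomial in $G_s$ and $G_t$, the new summand is at most $w_{ts}$ and the change is at most $w_{ts}(\zeta_s+\zeta_t)$. Moreover
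\[
\sum_{t>v}w_{tv}+\sum_{s<v}w_{vs}\lesssim\lambda_v(p\ell_v)^{a\wedge1}.
\]
So the total change has mean $O(p^{1+a\wedge1}\sqrt n)$. The new sum is a function of the independent marks, and by Efron--Stein its standard deviation obeys the same bound. Its mean is a Riemann sum for $ne_{ab}$. The discretization error obeys this bound too, since the summand varies by $O(w_{ts}/s)$ over a unit cell.

It remains to bound $\Var(E_{ab}\mid\calF)$. Deleting an edge changes only its own status and that of edges sharing with it a vertex of degree at most $a+b+2$. By Efron--Stein the conditional variance is therefore at most a constant times the expected number of edges, which is $O(np)$. If $a,b\ge1$, only edges with both degrees at least $2$ can change status. Their conditional expected number is at most a constant times
\[
\sum_{s_0\le s<t}pP_{ts}\bigl[(p+\Lambda_s)(p+\Lambda_t)+pP_{ts}\bigr],
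\]
which has mean $O(\sum_sp\ell_s\lambda_s^2+p^2\log n)=O(np^3)$ on $\Omega_{s_0}$.
\end{proof}

\section{Construction of the Estimators}\label{sec-est}

In this section the parameters follow a local sequence, whose index we suppress, and $np^{\min(j,\theta_0)}\to\infty$. The number of edges of $H$ divided by $np$ is an estimator $\hat\mu=\mu+O_P((np)^{-1/2})$. To \emph{plug in} means to replace $\mu$, $\pi_k$ and $e_{ab}$ by $\hat\mu$, $N_k/n$ and $E_{ab}/n$.

\begin{proposition}\label{prop-a}
In scheme (a) the effective sample size is at least $np$.
\end{proposition}

\begin{proof}
Given $\calF$, the number $Y$ of retained edges with $s\le t/2$ is a sum of independent Bernoulli variables. By Lemma~\ref{lem-urn} its conditional mean is $np\mu2^{\gamma-1}+O_P(p\sqrt n)$. So $\hat\gamma=1+\log_2(Y/(np\hat\mu))$ and $\hat\delta=\hat\mu(1/\hat\gamma-2)$ have errors $O_P((np)^{-1/2})$.
\end{proof}

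For known $r$, write $\phi(\delta)=\pi_{\ge2}$. Let $\hat\delta$ solve $n\phi(\delta)=N_{\ge2}$ in a compact interval with $\delta_0$ in its interior.

\begin{proposition}\label{prop-b}
This estimator has error $O_P(J_2^{-1/2})$, with $J_2$ evaluated at $\theta_0$.
\end{proposition}

\begin{proof}
The parameter enters $\bbP(D_x\ge2)$ through the shape of $G$ and through $\nu=\lambda(x)-p$. The derivative in the shape is $O((1\wedge\lambda(x))^2)$, as the corresponding score is $\log G$, centred. The derivative in $\nu$ is $\bbE[G;D_x=1]\ge0$, and is $\gtrsim\nu$ for $\nu\le1$. Since $\partial\nu/\partial\delta=-(\gamma^2/\mu)\lambda(x)\log(1/x)$,
\[
-\phi'(\delta)\ge c\int_{p^\theta}^{1/2}\lambda(x)^2\log(1/x)\,dx-CI_2/n .
\]
For small $\eta$ and $p$, the first term dominates whenever $\theta\le2+\eta$. For $\theta\ge2+\eta$, dominated convergence and \eqref{eq-F2} give $\phi'/p^2\to-\mu\mu_+/\delta^2$, uniformly on compact sets. Thus $\phi$ is strictly decreasing for small $p$.

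If $\theta_0>2$, then $-n\phi'\gtrsim np^2$ near $\delta_0$. If $\theta_0\le2$, then $-n\phi'\gtrsim LI_2$ within distance $O(1/L)$ of $\delta_0$. By Lemma~\ref{lem-deg} the error in $N_{\ge2}$ is $O_P(\sqrt{I_2})$. So $\hat\delta$ has error $O_P((np^2)^{-1/2})$ in the first case and $O_P((L^2I_2)^{-1/2})$ in the second.
\end{proof}

When $r$ is unknown we use consequences of Lemma~\ref{lem-ident} that do not contain $r$.

\begin{proposition}\label{prop-d}
Let $M\ge3$. From the degrees alone, with $r$ unknown, $\delta$ can be estimated with error $O_P((np^{\theta_0})^{-1/2})$ if $\theta_0\le j\le M$, and with error $O_P((np^M)^{-1/2})$ if $\theta_0>j=M$.
\end{proposition}

\begin{proof}
Summing \eqref{eq-flux} over $k\le M$ gives
\[
(2+\delta/\mu)\,\pi_{\ge M+1}=(1-p)(M+1)\pi_{M+1}+p(M+\delta)\pi_M .
\]
This equation is affine in $\delta$. If $\theta_0\le M$, its slope $\pi_{\ge M+1}/\mu-p\pi_M$ is of order $p^{\theta}$. By Lemma~\ref{lem-deg}, plugging in perturbs its coefficients by $O_P(\sqrt{np^\theta}/n)$. The solution has the first of the stated rates.

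For $\theta_0>M$ use instead $\sum_{k=0}^M(1-1/p)^k\rho_k=0$, which holds because $m\ge1$. Insert \eqref{eq-flux} and multiply by $\theta$. The result is affine in $\delta$. Its coefficients are polynomials in $p$, $1/\mu$, $\pi_k/p^k$ for $k\le M$, and $\pi_{M+1}/p^M$, all of which are estimated with error $O_P((np^M)^{-1/2})$. It remains to show that the slope does not tend to zero.

Put $a_k=(-1)^kF_k/k!$ and $\beta_k=\bbE\binom{d-1}{k}>0$, so that $\sum_{i\le k}a_i=(-1)^k\beta_k$. The limit of the equation is $\theta\sum_{k\le M}a_k-Ma_M+\delta\sum_{k<M}a_k=0$, that is, $(\theta-M)\beta_M=(M+\delta)\beta_{M-1}$. The limiting slope is therefore, up to sign,
\[
\frac{\beta_M}\mu-\beta_{M-1}=\beta_{M-1}\frac{M+\mu(M-2)}{\mu(\theta-M)}>0 .\qedhere
\]
\end{proof}

The graph does better than the degrees, except possibly where
\begin{equation}\label{eq-exc}
\delta\,(\mu_+^2-\mu\mu_+-2\mu^2-4\mu^3)=2\mu^2\mu_+ .
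\end{equation}
For each $r$ this holds for at most one $\delta$.

\begin{proposition}\label{prop-c}
If $\theta_0>3$ and $(\delta_0,r_0)$ does not satisfy \eqref{eq-exc}, then the effective sample size in scheme (c) is at least $np^3$.
\end{proposition}

\begin{proof}
Divide \eqref{eq-edge} by $p^3$ and write it as $\Psi(\delta,\xi,p)=0$, where
\[
\xi=\Bigl(\frac{e_{11}}{p^3},\frac{e_{01}+e_{10}}{p^2},\frac{e_{21}+e_{12}}{p^3},\frac{\pi_1}p,\frac{\pi_2}{p^2},\frac{\pi_3}{p^2},\mu\Bigr).
\]
The function $\Psi$ is smooth, also at $p=0$. The plug-in estimator $\hat\xi$ does not use the directions of the edges, and has error $O_P((np^3)^{-1/2})$ by Lemmas~\ref{lem-deg} and~\ref{lem-edge}. By dominated convergence $\xi\to\xi_0=(w,F_2,0,2\mu,F_2/2,0,\mu)$ for some finite $w$.

Keep $\xi_0$ fixed and put $Y=F_2+2\mu(1+\delta)$ and $V=F_2+2\mu-4\mu^2$. Partial fractions give
\begin{align*}
\Psi(\delta,\xi_0,0)&=\frac\delta\mu w-(1+\delta)F_2-\frac Y\mu\Bigl(F_2-\frac{2\mu Y}{2\mu+\delta}\Bigr)\\
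&=\frac\delta\mu\Bigl[w-\mu(3F_2-8\mu^2)+\frac{\mu(F_2+4\mu)}\delta-\frac{V^2}{2\mu+\delta}\Bigr].
\end{align*}
This vanishes at $\delta_0$. By \eqref{eq-F2} we have $V=\mu_+(2\mu+\delta_0)/\delta_0$. So the derivative at $\delta_0$ vanishes only if $\mu(F_2+4\mu)=\mu_+^2$, which is \eqref{eq-exc}. By the implicit function theorem, with probability tending to one $\Psi(\cdot,\hat\xi,p)$ has a unique zero in a small fixed interval around $\delta_0$, and this zero has error $O_P(|\hat\xi-\xi|)$.
\end{proof}

\section{The Lower Bound}\label{sec-lower}

All four schemes are covered by one statement.

\begin{proposition}\label{prop-lower}
Let $j\ge1$, $\theta_0>j-1$, $r_0([j-1,M])>0$, $p\to0$ and $np^{\min(j,\theta_0)}\ge1$. Let $(\delta_0+u,r_u)$, $0\le u\le u_0$, be a continuously differentiable path along which the support of $r_u$, its mean, and $F_1,\dots,F_{j-1}$ are constant. Suppose that we observe
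\begin{enumerate}
\item[(i)] the labelled graph $H$, and $j=1$; or
\item[(ii)] the unlabelled undirected graph $H$, and $j\in\{2,3\}$; or
\item[(iii)] the degree counts of $H$, and $j\ge2$.
\end{enumerate}
Put $J=J_j$, evaluated at $\theta_0$. There is $c>0$ such that, for large $n$ and every estimator,
\[
\sup_{0\le u\le u_0\wedge J^{-1/2}}\bbP_u\bigl(|\hat\delta-\delta_0-u|\ge cJ^{-1/2}\bigr)\ge\tfrac12 .
\]
\end{proposition}

Fix a small $\varepsilon>0$ and put
\[
\sigma=\bigl\lceil n(p/\varepsilon)^{\theta_0}\vee\varepsilon^{-1}\bigr\rceil,\qquad \Pi_t=(\sigma/t)^{1-\gamma}.
\]
In this section $\lesssim$ is uniform in $u$ and $\varepsilon$, whereas $\lesssim_\varepsilon$ may depend on $\varepsilon$. Both $\lambda_s$ and $\Pi_t$ decrease with $u$, so in upper bounds they may be replaced by their values at $u=0$. We have $\lambda_\sigma\le\varepsilon$, $\ell_\sigma\lesssim L$ and $\sum_{t>\sigma}p\Pi_t\lesssim\sigma\lambda_\sigma$. Furthermore
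\begin{equation}\label{eq-budget}
\sigma+L^2\sigma\lambda_\sigma+\sum_{s>\sigma}\lambda_s^j\ell_s^2\lesssim_\varepsilon J .
\end{equation}
If $\theta_0\le j$ this follows from $\sigma\lesssim_\varepsilon np^{\theta_0}$. If $\theta_0>j$, use $\sigma\lambda_\sigma\lesssim_\varepsilon np^{\theta_0}+(np^{\theta_0})^{1/\theta_0}$ and $np^j\ge1$.

We write $d_H$ for the Hellinger distance and use two standard facts. First, along a smooth path of length $u$, $d_H^2$ is at most a constant times $u^2$ times the largest Fisher information. Second, for two laws $P,Q$ of a finite sequence, with conditional laws $P_s,Q_s$ of each term given the earlier ones,
\begin{equation}\label{eq-seq}
d_{TV}(P,Q)^2\lesssim\bbE_P\sum_sd_H^2(P_s,Q_s),
\end{equation}
with an absolute constant \cite[Theorem~V.4.21]{JS}. By convexity of $d_H^2$, on the right we may condition $P_s$ on a larger past.

\subsection{An auxiliary network}

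Call the $m_t$ potential edges of $v_t$ its \emph{stubs}. Given the marks, each stub of a vertex $t>\sigma$ is independently \emph{short} with probability $p$, \emph{long} with probability $p\Pi_t$, and inactive otherwise.

Run through the steps $s=n,n-1,\dots,\sigma+1$. At step $s$ every \emph{open} edge receives an independent $\Poi(g_s)$ number of \emph{hits}. If it is hit, it is attached to $v_s$ and ceases to be open. Then the short stubs of $v_s$ become open edges. Edges still open after step $\sigma+1$ are deleted.

Long stubs choose targets $s\le\sigma$ independently with probabilities $P_{\sigma+1,s}$, and the edges among $v_0,\dots,v_\sigma$ are generated as in $H$. These last operations use only a variable $\Xi$, consisting of $(m_s,\psi_s)_{s\le\sigma}$ and auxiliary uniform variables, which is independent of everything else. Call the resulting graph $H^\circ$.

\begin{lemma}\label{lem-aux}
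As labelled graphs, $d_{TV}(H,H^\circ)\lesssim\sqrt\varepsilon$. The laws of $\Xi$ under $u$ and $0$ satisfy $d_H^2\lesssim u^2\sigma$.
\end{lemma}

\begin{proof}
Given $\calF$, the stubs are independent in both graphs. A stub of $t>\sigma$ yields an edge to $s>\sigma$ with probability $pP_{ts}$ in $H$ and $pP^\circ_{ts}$ in $H^\circ$. It yields an edge into $\{0,\dots,\sigma\}$ with probabilities $p\prod_{\sigma<i<t}(1-\psi_i)$ and $p\Pi_t$, and the target then has the same law. With probability at least $1-2p$ it yields nothing. By Lemma~\ref{lem-urn}, on $\Omega_\sigma$ the conditional squared Hellinger distance is at most a constant times
\[
\sum_{\sigma<s<t}p\bar P_{ts}\zeta_s^2+\sum_{t>\sigma}p\Pi_t\zeta_\sigma^2 .
\]
On $\Omega_\sigma$ this has mean $O(\sum_{s>\sigma}\lambda_s/s+\lambda_\sigma)=O(\varepsilon)$. Also $\bbP(\Omega_\sigma^c)\lesssim\varepsilon$.

Each $m_s$ has bounded Fisher information for $u$. Given $(m_t)$, the information in $\psi_s$ is $\Var(\log\psi_s+s\log(1-\psi_s))\lesssim1+s^2/b_s^2\lesssim1$.
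\end{proof}

\subsection{The record}

At step $s$ let $y$ and $y'$ be the numbers of short and long stubs of $v_s$. Every open edge is either \emph{tracked}, with weight $j$, or belongs to a \emph{hidden} object of one of the types below, with weight less than $j$. The step, and its vertex, is \emph{recorded} if
\[
y+jy'+\sum_{\text{hits}}(\text{weight of the edge hit})\ge j .
\]

In cases (i) and (ii), the tracked edges are the open edges of those components of the partial graph that contain a recorded vertex. Every other component has fewer than $j$ edges, open ones included. If it has an open edge, it is of one of the following types:
\begin{itemize}
\item $\tA$: a single open edge, with weight $1$ (for $j=2,3$);
\item $\tB$: a path of two edges with one open end, with weight $2$ (for $j=3$);
\item $\tC$: a path of two edges with both ends open, with weight $2$ (for $j=3$).
\end{itemize}
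For $1\le i<j$, let $S_i$ be the number of components without a recorded vertex that have $i$ edges after the final deletion.

In case (iii), call $v_s$ \emph{large} if $y'\ge1$ or if $y$ plus the total number of hits is at least $j$. Large vertices are recorded. The tracked edges are the open edges whose source is large, and each other open edge is an object of type $\tA$, with weight $1$. Let $S_i$ be the number of vertices $s>\sigma$ that are not large and have final degree $i$.

The \emph{record} $R$ lists the recorded steps. For each it gives $y$, $y'$, the total number of hits on each hidden type, and the number of hits on each individual tracked edge.

Let $K_s$ be the number of open edges just before step $s$. Say that \emph{failure} occurs if some hidden object receives two hits in one step, or if $K_s>s\lambda_s^{1/2}$ for some $s>\sigma$. We have $\bbE K_s\lesssim s\lambda_s$, so the first event has probability $O(\sum_{s>\sigma}\bbE K_s/s^2)=O(\varepsilon)$. For $s\in[t,2t]$, $K_s$ is at most $K_{2t\wedge n}$ plus the number of short stubs with source in $(t,2t]$. Markov's inequality on dyadic blocks then bounds the probability of the second event by $O(\lambda_\sigma^{1/2})$. Hence
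\begin{equation}\label{eq-fail}
\bbP_u(\text{failure})\lesssim\sqrt\varepsilon .
\end{equation}

Without failure, \emph{the observation from $H^\circ$ is a function of $(R,\Xi,S)$}, where $S=(S_1,\dots,S_{j-1})$. Indeed, in case (i) every step with an edge is recorded. In case (ii) the record builds the components with a recorded vertex, up to isomorphism, and shows which of their edges are deleted. The remaining components are paths, counted by $S$. In case (iii) the record gives the final degree of each large vertex, and $S$ counts the other degrees. In all cases $\Xi$ adds the vertices $s\le\sigma$.

Let $Z_s(T)$ be the number of objects of type $T$ just before step $s$. We write $|T|$ for the weight of $T$.

\begin{lemma}\label{lem-hidden}
There are deterministic $z_s(T)\lesssim s\lambda_s^{|T|}$, depending on $u$, with $z_s(\tC)\lesssim sp^2$, such that for $s>\sigma$
\[
|\partial_uz_s(T)|\lesssim\ell_sz_s(T),\qquad \bbE_u\bigl(Z_s(T)-z_s(T)\bigr)^2\lesssim z_s(T).
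\]
\end{lemma}

\begin{proof}
We treat $K$, $Z(\tA)$, $Z(\tC)$ and $Z(\tB)$ in this order. Each of these processes $Z$ starts from $Z_n=0$ and satisfies
\[
\bbE[Z_{s-1}\mid\text{past}]=\alpha_sZ_s+\hat\beta_s .
\]
Here $\alpha_s=\bbE e^{-og_s}$ is the probability of not being hit, with $o=2$ for $\tC$ and $o=1$ otherwise, and $\hat\beta_s$ is the mean of the bounded number of new objects. Put $\hat\kappa_s=K_s/(\omega s)$, and let $[k]$ be the indicator that $y=k$ and $y'=0$. Taking expectations over the variables of step $s$ only,
\begin{align*}
\hat\beta_s(K)&=p\mu,\qquad \hat\beta_s(\tA)=\bbE\,[1]e^{-G_s\hat\kappa_s},\qquad \hat\beta_s(\tC)=\bbE\,[2]e^{-G_s\hat\kappa_s},\\
\hat\beta_s(\tB)&=Z_s(\tA)\,\bbE\,[1]g_se^{-G_s\hat\kappa_s}+2Z_s(\tC)\,\bbE\,[0]g_se^{-G_s\hat\kappa_s}.
\end{align*}
In case (iii), $\hat\beta_s(\tA)$ is instead $\bbE[y;\,y'=0,\,y+\Poi(G_s\hat\kappa_s)<j]$.

Define $\beta_s$ by replacing $\hat\kappa_s$ by $\kappa_s$ and $Z_s$ by $z_s$ in these formulas, and put
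\[
z_s=\sum_{t>s}a_{st}\beta_t,\qquad a_{st}=\prod_{s<i<t}\alpha_i=(s/t)^{o(1-\gamma)}e^{O(1/s)} .
\]
In the four cases $\beta_t$ is of exact order $p$, $p$, $p^2$ and $(pz_t(\tA)+z_t(\tC))/t$, and the mean of $\hat\beta_t$ is $O(\beta_t)$. Thus $\bbE Z_s\lesssim z_s$. Summation gives $z_s(K)=\omega s\kappa_s(1+O(1/s))$ and $z_s(\tA)\lesssim s\lambda_s$. Since $\theta>2$ when $\tB$ and $\tC$ occur, it also gives $z_s(\tC)\lesssim sp^2$ and $z_s(\tB)\lesssim s\lambda_sp\ell_s\lesssim s\lambda_s^2$. The logarithmic derivatives of $a_{st}$ and $\beta_t$ in $u$ are $O(\ell_s)$, which proves the first inequality.

For the second, suppose it is known for the preceding processes. Then
\begin{equation}\label{eq-drift}
\|\hat\beta_t-\beta_t\|_2\lesssim(\beta_t/t)^{1/2}.
\end{equation}
This is trivial for $K$. For the other processes the result for $K$ gives $\|\hat\kappa_t-\kappa_t\|_2\lesssim t^{-1/2}$. For $\tA$ and $\tC$, \eqref{eq-drift} follows since $\hat\beta_t$ is Lipschitz in $\hat\kappa_t$ with constant $O(\beta_t)$. For $\tB$, first replacing $Z_t$ by $z_t$ costs $O((p\sqrt{z_t(\tA)}+\sqrt{z_t(\tC)})/t)$, and then replacing $\hat\kappa_t$ costs $O(\beta_tt^{-1/2})$.

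Put $\Delta_s=Z_s-z_s$. Then $\Delta_s=\sum_{t>s}a_{st}(\hat\beta_t-\beta_t+\eta_t)$, where the $\eta_t$ are martingale differences with
\[
\bbE\eta_t^2\lesssim\beta_t+\bbE Z_t/t+\bbE Z_t^2/t^2\lesssim\beta_t+z_t/t+\bbE\Delta_t^2/t^2 .
\]
We have $a_{st}z_t\lesssim z_s$ and $\sum_ta_{st}/t\lesssim1$. Hence \eqref{eq-drift} and Cauchy--Schwarz give
\[
\bbE\Delta_s^2\lesssim z_s+\sum_{t>s}a_{st}^2\,\bbE\Delta_t^2/t^2 .
\]
Since $\sum_{t>\sigma}t^{-2}\le\varepsilon$, backward induction on $s$ finishes the proof when $\varepsilon$ is small.
\end{proof}

Given the past, step $s$ has the following law. Draw $(m,G)$ and then $(y,y')$. Draw independent numbers of hits $x_i\sim\Poi(G\nu_i)$, where $\nu_i=oZ_s(T)/(\omega s)$ for a hidden type $T$ with $o$ open edges, and $\nu_i=1/(\omega s)$ for each tracked edge. Let $\bbQ_u$ be the law of the record generated in this way with $z_s(T)$ in place of $Z_s(T)$. Under $\bbQ_u$ the tracked edges are read off from the record, as they are in the absence of failure.

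\begin{lemma}\label{lem-record}
The law of $R$ under $\bbP_u$ is within total variation distance $C\varepsilon^{1/4}+C_\varepsilon u\sqrt J$ of $\bbQ_0$.
\end{lemma}

\begin{proof}
Let $\dot l$ be the score of all the variables of one step, along some path of parameters. If the step is recorded with probability at most $1/2$, then by Cauchy--Schwarz the Fisher information in its entry in $R$ (possibly empty) is at most
\begin{equation}\label{eq-cens}
2\,\bbE[\dot l^{\,2};\text{ recorded}].
\end{equation}

We first compare $\bbP_u$ with $\bbQ_u$. After failure, continue the record with the transitions of $\bbQ_u$. By \eqref{eq-fail} this changes its law by $O(\sqrt\varepsilon)$. Before failure, join the actual intensities $\nu_T$ to the deterministic ones $\nu_T'$ by a path on which each $\sqrt{\nu_T}$ is linear. On this path $\sum_i\nu_i\lesssim\lambda_s^{1/2}$, and $\dot l=\sum_T\dot\nu_T(x_T/\nu_T-G)$. One hit on a hidden object does not by itself cause recording; a further hit or an active stub is needed. Size-biasing $x_T$ therefore gives
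\[
\bbE[x_T^2/\nu_T+G^2\nu_T;\text{ recorded}]\lesssim p+\sum_i\nu_i\lesssim\lambda_s^{1/2}.
\]
By \eqref{eq-cens} the squared Hellinger distance at step $s$ is at most a constant times
\[
\lambda_s^{1/2}s^{-1}\sum_T\bigl(\sqrt{Z_s(T)}-\sqrt{z_s(T)}\bigr)^2 .
\]
By Lemma~\ref{lem-hidden} this has mean $O(\lambda_s^{1/2}/s)$, and the sum over $s>\sigma$ is $O(\sqrt\varepsilon)$. Now \eqref{eq-seq} gives the distance $O(\varepsilon^{1/4})$.

Next we compare $\bbQ_0$ with $\bbQ_u$. Let $\nu_*$ be the total intensity of the tracked edges at step $s$. By Lemma~\ref{lem-hidden} the score for $u$ satisfies
\[
|\dot l|\lesssim1+|\log G|+\ell_s\sum_i(x_i+G\nu_i)+L(y'+p\Pi_s).
\]
A recorded step has a long stub, or a hit on a tracked edge, or at most $j$ short stubs and hidden hits of total weight at least $j$. A short stub or hidden hit of weight $k$ has intensity $O(\lambda_s^k)$. If $\nu_*$ is below a small constant, \eqref{eq-cens} thus bounds the information by a constant times
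\begin{equation}\label{eq-info}
\ell_s^2(\lambda_s^j+\nu_*)+L^2p\Pi_s .
\end{equation}
For larger $\nu_*$ the information in all the variables of the step is $O(\ell_s^2(1+\nu_*)+L^2p\Pi_s)$, so \eqref{eq-info} holds again.

New tracked edges are short stubs of a recorded vertex, or second ends of $\tC$-objects hit at a recorded step. Their expected number at step $t$ is $O(p(\lambda_t^{j-1}+p\Pi_t+\nu_*))$. Each old tracked edge survives with probability $1-(1-\gamma)/t+O(t^{-2})$. As $(n/\sigma)^{Cp}\lesssim1$, under $\bbQ_0$ we obtain at step $s$
\[
\bbE\nu_*\lesssim\frac1s\sum_{t>s}(s/t)^{1-\gamma}p(\lambda_t^{j-1}+p\Pi_t).
\]
Since $\sum_{s<t}\ell_s^2(s/t)^{1-\gamma}/s\lesssim\ell_t^2$, the mean of \eqref{eq-info}, summed over $s$, is $O(\sum_{s>\sigma}\lambda_s^j\ell_s^2+L^2\sigma\lambda_\sigma)$. Apply \eqref{eq-seq} and \eqref{eq-budget}.
\end{proof}

\subsection{The unrecorded counts}

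Put $\Delta=\prod_{i=1}^{j-1}(np^i)^{1/2}$. We show that $S$ is spread over at least about $\Delta$ values, and that about $\Delta$ values suffice for all relevant $u$ at once. The first argument isolates independent Bernoulli variables, a device familiar from local limit theorems \cite{RR}.

\begin{lemma}\label{lem-spread}
There are a constant $C_\varepsilon$ and a $\sigma$-field $\mathcal H$, for which $(R,\Xi)$ is measurable, such that for large $n$ and all $u$, with probability at least $1-\varepsilon$,
\[
\max_x\bbP_u(S=x\mid\mathcal H)\le C_\varepsilon/\Delta .
\]
\end{lemma}

\begin{proof}
For $j=1$ there is nothing to prove. Otherwise, generate in advance the hits of every stub, as if it were short. This defines its potential target. A \emph{star} consists of a vertex $t>n/2$ and its first $j-1$ stubs, provided these have distinct potential targets in $(n/4,n/2]$, each reached by a single hit; the targets also belong to the star. The sums of the $g_i$ over $(n/4,n/2]$ and $(n/2,n]$ tend to positive constants, and $\max_{i>n/4}g_i\to0$, in probability. So with probability tending to one there are at least $cn$ stars.

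The potential degrees of the vertices beyond $n/4$ have bounded second moments. Hence for a large $D$, with probability at least $1-\varepsilon/2$, at least $cn/2$ stars have only vertices of potential degree at most $D$. Each of these is within distance one of boundedly many others. We can thus choose $c_\varepsilon n$ of them, as a function of the marks and hits, so that no stub touches two chosen stars.

Call a chosen star \emph{free} if its own stubs are not long and all other stubs touching it are inactive. This has probability $1-O(Dp)$. No vertex of a free star is recorded, whichever of its stubs are short, and these stubs do not affect the other steps.

Divide the chosen stars into $j-1$ nearly equal groups. Let $\mathcal H$ reveal everything, except that for a free star in group $i$ with either $0$ or $i$ short stubs it reveals only this fact. With probability tending to one, at least half of each group is of this kind. Given $\mathcal H$, these stars are independent, and one in group $i$ has $i$ short stubs with probability $\asymp p^i$. Their totals $n_1,\dots,n_{j-1}$ are thus independent sums of Bernoulli variables with variances $\gtrsim_\varepsilon np^i$, and have atoms $\lesssim_\varepsilon(np^i)^{-1/2}$. Given $\mathcal H$, the vector $S$ is an injective function of $(n_i)$, as the linear relation between them is triangular.
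\end{proof}

\begin{lemma}\label{lem-box}
Uniformly in $u\le u_0\wedge J^{-1/2}$, for $1\le i<j$ we have $N_{\ge i}=n\pi_{\ge i}(0)+O_P(\sqrt{np^i})$ under $\bbP_u$, where $\pi(0)$ is $\pi$ at $u=0$.
\end{lemma}

\begin{proof}
As $i<\theta_0$, Lemma~\ref{lem-deg} gives this with $\pi(u)$ in place of $\pi(0)$. Write $1_{\{k\ge i\}}=P(k)+h(k)$, where $P$ is the polynomial of degree less than $j$ that interpolates the indicator on $\{0,\dots,j-1\}$. Then $|h(k)|\lesssim k^{j-1}1_{\{k\ge j\}}$. The mean of $P$ under $\pi(u)$ is constant, because $F_1,\dots,F_{j-1}$ are constant.

The law of $D_x$ depends on $u$ only through the law of $(m,G(\lambda(x)-p))$, whose score is $O(\log(e/x)(1+G+|\log G|))$. Hence
\[
n|\partial_u\pi_{\ge i}|\lesssim n\int_0^1\log(e/x)\,\bigl(\lambda(x)^j\wedge\lambda(x)^{j-1}\bigr)\,dx\lesssim\sqrt{I_jJ},
\]
with $\lambda$ and $I_j$ evaluated at $u=0$. The last step is direct in each of the cases $\theta_0>j$, $\theta_0=j$ and $j-1<\theta_0<j$. Since $I_j\le I_i\lesssim np^i$, the claim follows.
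\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-lower}]
Put $W=(R,\Xi)$, and let $\bbQ$ be the product of $\bbQ_0$ and the law of $\Xi$ at $u=0$. Any randomization of the estimator can be included in $\Xi$. By Lemma~\ref{lem-box} there is a box, with sides $C\sqrt{np^i}$ and not depending on $u$, that contains $(N_{\ge i})_{i<j}$ with probability at least $9/10$. For given $W$, the vector $(N_{\ge i})_{i<j}$ of the observation built from $(W,S)$ is an injective function of $S$. So at most $C'\Delta$ values of $S$ lead to the box.

Let $h=c_1J^{-1/2}$, and consider the $k$ points $u=h/k,2h/k,\dots,h$. Let $\mathcal S_u(W)$ be the set of values of $S$ that lead to the box and to an estimate with $|\hat\delta-\delta_0-u|<h/(2k)$. These sets are disjoint, so $\sum_u|\mathcal S_u(W)|\le C'\Delta$. By Lemma~\ref{lem-aux}, \eqref{eq-fail}, Lemma~\ref{lem-spread}, and then Lemma~\ref{lem-record} and \eqref{eq-budget},
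\begin{align*}
\bbP_u\Bigl(|\hat\delta-\delta_0-u|<\frac h{2k}\Bigr)
&\le\frac1{10}+C\sqrt\varepsilon+\bbE_u\Bigl[1\wedge\frac{C_\varepsilon|\mathcal S_u(W)|}\Delta\Bigr]\\
&\le\frac1{10}+C\varepsilon^{1/4}+C_\varepsilon c_1+\frac{C_\varepsilon}\Delta\bbE_\bbQ|\mathcal S_u(W)| .
\end{align*}
The average of the last term over the $k$ points is at most $C_\varepsilon C'/k$. Choose $\varepsilon$ small, then $c_1$ small, and then $k$ large, so that the average of the right side is at most $1/2$. The proposition follows with $c=c_1/(2k)$.
\end{proof}

\section{The Optimal Rates}\label{sec-main}

We can now state our main result.

\begin{theorem}\label{thm-main}
Let $\delta_0>-1$, let $r_0$ be a law on $\{1,\dots,M\}$, and write $\theta=\theta_0$. Suppose that $n$ and $p$ are known, $p\to0$ and $np^{\min(j,\theta)}\to\infty$.
\begin{enumerate}
\item In scheme (a) the effective sample size is $np$, whether or not $r$ is known.
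\item In scheme (b) it is $np^2$, $np^2L^3$ or $np^\theta L^2$, according as $\theta>2$, $\theta=2$ or $\theta<2$.
\item In schemes (c) and (d), let $M\ge3$ be known and let $r_0$ charge every point of $\{1,\dots,M\}$. If $\theta>j$, the effective sample size is at most $np^j$. It equals $np^j$ in (d), and also in (c) unless \eqref{eq-exc} holds. If $\theta\le j$, it is at least $np^\theta$ and at most $np^\theta L^3$.
\end{enumerate}
\end{theorem}

\begin{proof}
The statements ``at least'' are Propositions~\ref{prop-a}--\ref{prop-c}. For (a) and (b), apply Proposition~\ref{prop-lower} with $r_u=r_0$, noting that $F_1=2\mu$.

For (c) and (d) apply it with $k=\min(j,\lceil\theta\rceil)\le M$ in place of $j$. To construct the path, keep $\mu$ and $F_2,\dots,F_{k-1}$ fixed and let \eqref{eq-mom} define $f_2,\dots,f_{k-1}$ as smooth functions of $u$. Together with the total mass and the mean, these impose $k$ linearly independent conditions on $r_u$. They have a smooth solution through $r_0$, which is positive for small $u$. If $\theta>j$, then $J_k=np^j$. Otherwise $np^\theta L^2\le J_k\le np^\theta L^3$. In all cases the alternatives form local sequences.
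\end{proof}

The same rates hold for the exponent $\tau$, because $\mu$ is estimated with error $O_P((np)^{-1/2})$ and is constant along the paths.

\begin{corollary}
Let $p\to0$. In scheme (b) with $\theta_0>2$, an estimator that is uniformly consistent near $\delta_0$ exists if and only if $np^2\to\infty$. In scheme (c), with $r_0$ as in Theorem~\ref{thm-main}, $\theta_0>3$ and \eqref{eq-exc} excluded, an estimator that is uniformly consistent near $(\delta_0,r_0)$ exists if and only if $np^3\to\infty$.
\end{corollary}

\begin{proof}
The estimators of Propositions~\ref{prop-b} and~\ref{prop-c} serve for all parameters in a small compact neighbourhood, which gives sufficiency. If $np^j$ is bounded along a subsequence, choose $p'\ge p$ with $np'^j$ a constant that is at least $1$. The sample at $p$ can be simulated from the sample at $p'$, and Proposition~\ref{prop-lower} applies at $p'$ with $J$ constant.
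\end{proof}

\subsection{\textit{When the majority rules}}

The theorem shows how far the explanation in \cite{GV} extends to samples. An unlabelled sample is informative only through pieces with at least $j$ edges, and $v_s$ takes part in such a piece with probability of order about $(1\wedge\lambda_s)^j$. If $\tau>j+1$, the sum of these probabilities is dominated by ordinary vertices, born at times of order $n$. If $\tau<j+1$, it is dominated by the $np^{\tau-1}$ oldest vertices. In the range $2<\tau<3$ that is usually reported for real networks, the hubs therefore set the rate, and not knowing $r$ costs at most a logarithmic factor.

\subsection{\textit{What is not covered}}

We have not determined the logarithmic factors in (c) and (d) for $\theta\le j$, the rate in (c) under \eqref{eq-exc}, or the optimal constants. Unbounded initial degrees, unknown $p$ and sampling of vertices are outside our results. Scheme (d) measures the confounding of $\delta$ with $r$ that was noted in \cite{GV}. It does not address the conjecture made there, which concerns $p=1$.

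\end{document}
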